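# On characterization of distributions via hypoexponential identities with unspecified coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S_k$ be the partial sums of independent copies $X_1,X_2,\ldots$ of a random variable $X$. For exponential $X$ and a positive weight $w\ne1$, the law of $S_n+wX_{n+1}$ is a linear combination of the laws of $wX,S_1,\ldots,S_n$. We ask for which $X$ the laws of $S_k$ and $S_k+wX_{k+1}$, $k\ge0$, satisfy any linear relation at all. Under Cramér's condition, we find all $X$ for which this happens at two multiplicatively independent weights. Up to scale and an atom at zero, they form thirteen families, five of them with elliptic characteristic functions. The parameter ranges are explicit, apart from one threshold constant. Among non-negative variables with finite mean, only the exponential laws, the geometric laws and a family of infinite hypoexponential sums occur.

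## 1 Introduction and main results

Partial fractions turn a convolution of exponential distributions into a signed mixture of simpler distributions. Several of the resulting identities characterize the exponential law. Arnold and Villaseñor [1] treated $X_1+X_2/2$. Yanev [12] treated linear forms with distinct positive weights, and Rastegar and Roitershtein [9] allowed weights of both signs under a non-degeneracy condition.

Throughout, $X_1,X_2,\ldots$ are independent copies of a real random variable $X$ with $\mathsf P(X=0)<1$ and characteristic function $\varphi$. We put $S_0=0$ and $S_k=X_1+\cdots+X_k$, and write $\mathcal L(Y)$ for the law of $Y$. *Cramér's condition* means that $m(s)=\mathsf E[e^{sX}]$ is finite for all $s$ near $0$.

If $X$ is exponential and $w>0$, $w\neq 1$, then $S_n+wX_{n+1}$ has the exponentially modified Erlang distribution, and

$$\mathcal L(S_n+wX_{n+1})=v^n\mathcal L(wX)-(v-1)\sum_{k=1}^n v^{n-k}\mathcal L(S_k),\qquad v=\frac{w}{w-1}.\tag{1}$$

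Yanev [13] obtained the converse for non-negative, absolutely continuous $X$ under Cramér's condition.

In all these results the coefficients are prescribed to be those of the exponential law. Other laws satisfy identities of the same shape with other coefficients. For example, the exit time of Brownian motion from $(-1,1)$ has Laplace transform $1/\cosh\sqrt{2t}$, and therefore

$$\mathcal L(S_2+4X_3)=2\mathcal L(4X)-\mathcal L(S_2).\tag{2}$$

*Which distributions satisfy such identities when the coefficients are left unspecified?*

Call a weight $w>0$ *admissible* for $X$ if there is a non-trivial finite linear relation among

$$\mathcal L(S_k),\qquad \mathcal L(S_k+wX_{k+1}),\qquad k=0,1,2,\ldots$$

One admissible weight is a weak requirement, as the branching example in Section 4 shows. Call $w_1,w_2$ *independent* if $w_1^j\ne w_2^k$ for all integers $(j,k)\neq(0,0)$. We show that two independent admissible weights lead to a short list.

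In the list, $\xi$ and $\xi_k$ are standard exponential, $Z$ is standard normal, and $\varepsilon$ is a fair random sign. The variable $G$ is geometric on $\{1,2,\ldots\}$ with any success probability in $(0,1]$. All of these are independent. For an integer $j$, let $U_j(x)$ be the sum of $x^l/l!$ over $l\ge0$ with $l\equiv j \pmod 3$.

**Theorem 1.** *Suppose that $X$ satisfies Cramér's condition. Then $X$ has two independent admissible weights if and only if, for some real $\kappa\ne0$, the conditional law of $\kappa X$ given $X\neq0$ is one of the following.*

*(a) The law of $\xi$ or of $\varepsilon\xi$.*

*(b) The law of $G$, of $\varepsilon G$, or of $\sqrt G\,Z$.*

*(c) The law of the infinite hypoexponential sum*
$$H_a=\sum_{k\in\mathbb Z}\frac{\xi_k}{(k+a)^2},\qquad 0<a\le \tfrac12 .$$

*(d) The law on $\mathbb R$ with density proportional to $e^{\tau x}\sinh (ax)/\sinh x$, where $0\le a<1$, $\tau$ is rational, and $|\tau|<1-a$.*

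*(e) The law with characteristic function $1/(1+b\sinh t^2)$, where $b\ge b_*$. Here $b_*\in(0,\infty)$ is the absolute constant of Lemma 5.*

*(f) The law on the non-zero integers $k$ with masses proportional to $e^{\tau k}q_{|k|}$, where $\tau/d$ is rational, $|\tau|<d-a$, and $q_k,d,a$ are given by a row of the table.*

| Row | $q_k$, $k\ge1$ | $d$ | $a$ |
|---|---|---|---|
| 1 | $\sinh ka/\sinh kd$ | any $d>0$ | $0\le a<d$ |
| 2 | $\cosh ka/\cosh kd$ for odd $k$; $\sinh ka/\sinh kd$ for even $k$ | any $d>0$ | $0\le a<d$ |
| 3 | $(\sinh ka-\sin ka)/\sinh kd$ | $\pi$ | $0\le a<d$ |
| 4 | formula (3) with $\nu=3$ | $\pi/\sqrt3$ | $0\le a<d$ |
| 5 | formula (3) with $\nu=1$ | $\pi/(3\sqrt3)$ | $a_*\le a<d$ |

*In the last two rows,*

$$q_k=\frac{e^{-kd}\,U_{\nu k-1}(ka)-(-1)^ke^{-2kd}\,U_{-\nu k-1}(-ka)}{1-(-1)^ke^{-3kd}}.\tag{3}$$

*In row 5, $a_*\approx0.148$ is the unique root in $(0,d)$ of $U_1(2a)=e^{-2d}U_0(-2a)$. At $a=0$, the expressions in (d) and in rows 1, 3 and 4 are replaced by their first non-zero Taylor coefficients in $a$.*

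For lifetimes, a finite mean can replace Cramér's condition.

**Theorem 2.** *Let $X\ge0$ and $\mathsf E[X]<\infty$. Then $X$ has two independent admissible weights if and only if, given $X\ne0$, it is distributed as a positive multiple of $\xi$, $G$ or $H_a$. The sets of admissible weights in these three cases are, respectively,*
$$(0,\infty),\qquad \{1,2,3,\ldots\},\qquad \{1,4,9,\ldots\}.$$

Our last result keeps the shape of (1) but not its coefficients. It uses the condition

$$\varphi\ \text{is not constant on any interval.}\tag{A}$$

This holds under Cramér's condition, by analyticity. It also holds when $X\ge0$, by the reflection principle.

**Theorem 3.** *Suppose that $X$ has no atoms and satisfies (A). Fix $n\ge1$ and independent weights $w_1,w_2$. Then*

$$\mathcal L(S_n+wX_{n+1})\in\operatorname{span}\{\mathcal L(wX),\mathcal L(S_1),\ldots,\mathcal L(S_n)\}\quad\text{for } w=w_1,w_2\tag{4}$$

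*if and only if $\varphi(t)=1/(1+bt^\beta)$ for $t>0$, with some complex $b$ and some $\beta>0$. If, in addition, $\mathsf E[X]$ is finite and positive, then (4) holds if and only if $X$ is exponential.*

Apart from [13], the closest earlier work concerns laws stable under random summation; see [2, 5] and the recent paper [11]. There one has $\varphi(wt)=R(\varphi(t))$, where $R$ is a probability generating function. Klebanov, Kakosyan, Rachev and Temnov [4] applied the Fatou–Julia theory of commuting rational functions to that equation, and we owe this idea to them. They obtained the Brownian exit time and the hyperbolic secant law. Up to scale, these are $H_{1/4}$ and case (d) with $a=1/2$, $\tau=0$.

In our problem $R$ can be any rational function. This lets in the elliptic case, and positivity of the solution is no longer automatic. Several individual laws in the list are classical. For $H_{1/4}$ and $H_{1/2}$ see [8]. Rows 1 and 2 contain the Fourier coefficients of Jacobi's functions dn and cn. Our contribution is the complete list.

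Section 2 contains six lemmas, Section 3 proves the theorems, and Section 4 discusses the assumptions.

## 2 Auxiliary results

We use two standard facts about characteristic functions; for the second, see [6, Section 7.1].

**(F1)** For some $\delta>0$ we have $\operatorname{Re}(1-\varphi(t))\ge\delta t^2$ near $0$. If $\varphi(t)$ has a limit as $t\to\infty$, this limit is $\mathsf P(X=0)$.

**(F2)** Cramér's condition holds if and only if $\varphi$ is analytic at $0$. In that case $m$ is analytic in the open vertical strip over its interval of finiteness, and each finite endpoint of the interval is a singularity. Thus, if $m$ continues meromorphically to $\mathbb C$ and has a pole $s_1$, then it has a real pole between $0$ and $\operatorname{Re}s_1$.

A *standard function* is one of the following functions $h$, with period group $\Lambda$ and rotation order $r$:

- $e^z$ (with $r=1$) or $\cosh z$ (with $r=2$), where $\Lambda=2\pi i\mathbb Z$;
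- the Weierstrass function $\wp$ of any lattice $\Lambda$ (with $r=2$);
- $\wp^2$ for a square lattice (with $r=4$);
- $\wp'$ (with $r=3$) or $\wp^3$ (with $r=6$) for a hexagonal lattice.

The non-empty fibres of $h$ are the orbits of the group $\Gamma=\{z\mapsto\zeta z+\lambda:\zeta^r=1,\ \lambda\in\Lambda\}$. The local degree of $h$ at a point is the order of the stabilizer of that point. For every positive integer $N$, $h(Nz)$ is a rational function of $h(z)$. The letter $M$ will always denote a Möbius transformation.

The next result is due to Ritt [10]; see also [3]. We state it using the description of power, Chebyshev and Lattès maps in [7, Sections 2 and 3].

**Ritt's theorem.** *Let $R_1,R_2$ be commuting rational functions of degree at least two with no common iterate. Then there are $\Theta=M\circ h$, with $h$ standard, and constants $\mu,\mu'$ such that*

$$R_1(\Theta(z))=\Theta(\mu z+\mu'),\qquad |\mu|>1,\quad \mu\Lambda\subset\Lambda,\quad \mu'\in\mathbb Q\Lambda .\tag{5}$$

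Any value omitted by $\Theta$ is a critical point of $R_1$.

**Lemma 1.** *Under (A), $w$ is admissible if and only if $\varphi(wt)=R_w(\varphi(t))$ for all real $t$, with a rational function $R_w$. This function is unique and has real coefficients.*

**Proof.** A linear relation reads $Q(\varphi(t))\varphi(wt)=P(\varphi(t))$, with real polynomials $P,Q$, not both zero. Since $\varphi$ takes infinitely many values, $Q\ne0$ and $R_w$ is unique. By (A), a non-zero polynomial in $\varphi$ vanishes only on a nowhere dense set. Hence common factors of $P$ and $Q$ can be cancelled, and $R_w=P/Q$. Conversely, clearing denominators gives a linear relation, and its real or imaginary part is a non-trivial real relation. ∎

Conditioning on $X\ne0$ changes $\varphi$ by an affine map. By Lemma 1, it does not change the admissible weights. *From here to the end of Section 3 we assume that $\mathsf P(X=0)=0$.*

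**Lemma 2.** *Let $w_1,w_2$ be independent, and let $y$ be a continuous complex function on $(0,T)$, $T\le\infty$. The equations below are assumed for $j=1,2$ whenever both sides are defined.*

*(i) If $y(w_jt)=y(t)+\gamma_j$, then $y(t)=\gamma\log t+\gamma_0$ for some constants $\gamma,\gamma_0$.*

*(ii) Suppose that $y$ has no zeros, $y(w_jt)=\lambda_jy(t)$, and $y(t)/(1-\varphi(t))$ has a finite non-zero limit as $t\downarrow0$. Then $y(t)=Ct^\gamma$ with real $\gamma>0$.*

**Proof.** (i) Put $\gamma=\gamma_1/\log w_1$. Then $y(e^x)-\gamma x$ extends to a continuous function on $\mathbb R$ with period $\log w_1$. Its increment over $\log w_2$ is constant, and is zero by boundedness. A continuous function with two incommensurable periods is constant.

(ii) Part (i), applied to a continuous logarithm of $y$, gives $y(t)=Ct^\gamma$ with complex $\gamma$. Since $y(t)\to0$, we have $\operatorname{Re}\gamma>0$. If $\gamma$ were not real, $\operatorname{Re}(1-\varphi(t))$ would take negative values. ∎

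**Lemma 3.** *Suppose that $X$ satisfies (A) and has two independent admissible weights. Then one of the following holds.*

*(I) For some complex $b\ne0$ and some $\beta>0$,*

$$\frac1{\varphi(t)}=1+b\,[h(z_0+ct^\beta)-h(z_0)],\qquad t>0.\tag{6}$$

*Here either $h(z)=z$, $z_0=0$, $c=1$; or $h=\exp$, $z_0=0$, $\operatorname{Re}c>0$; or $h=\cosh$, $z_0\in i\pi\mathbb Q$, $\operatorname{Re}c>0$.*

*(II) $\varphi$ is periodic, and $\varphi(t)=M(h(z_0+ct))$ for all real $t$, with $h$ standard and $z_0\in\mathbb Q\Lambda$.*

**Proof.** Let $w_1,w_2$ be the weights and put $R_j=R_{w_j}$. These functions are non-constant and fix $1$. They commute, because both compositions send $\varphi(t)$ to $\varphi(w_1w_2t)$. An identity $R_1^{\circ j}=R_2^{\circ k}$ with $j,k\ge0$, not both zero, would give $\varphi(ut)=\varphi(t)$ for some positive $u\ne1$, and so $\varphi\equiv1$. Thus $R_1,R_2$ have infinite order and no common iterate.

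*Case 1: both degrees equal one.* If $\varphi(t)=1$ for some $t>0$, then $\varphi(w_1^kt)=1$ for all $k\in\mathbb Z$, contrary to (F1). So $g=1/(1-\varphi)$ is continuous on $(0,\infty)$, and $g(w_jt)=\alpha_jg(t)+\gamma_j$ with two commuting affine maps.

If both maps are translations, Lemma 2(i) gives $\varphi(t)\to1$ as $t\to\infty$, contrary to (F1). So they have a common fixed point $g_0$. The function $g$ omits $g_0$, since otherwise it would take this value along a sequence tending to $0$. Lemma 2(ii), applied to $1/(g-g_0)$, yields $\varphi(t)=M(t^\beta)$.

*Case 2: one degree is at least two.* A Möbius map commuting with a rational function of degree at least two permutes its finitely many periodic points of each period, and so has finite order. Hence both degrees are at least two, and (5) holds.

Suppose that $\Theta$ omits $1$. Then $R_1'(1)=0$, so $|1-\varphi(w_1t)|\le C|1-\varphi(t)|^2$ for small $t$. If $w_1>1$, then $|1-\varphi(w_1^{-k}t)|$ increases with $k$, which is impossible. If $w_1<1$, then $|1-\varphi(w_1^kt)|$ decays faster than any geometric sequence, contrary to (F1).

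Hence $\Theta(z_0)=1$ for some $z_0$. After composing $z\mapsto\mu z+\mu'$ with an element of $\Gamma$, we may assume that it fixes $z_0$. Multiplication by $1-\mu$ is a bijection of $\mathbb Q\Lambda$, so $z_0\in\mathbb Q\Lambda$.

Let $\ell$ be the local degree of $h$ at $z_0$. Then $\Theta(z_0+u)=\Pi(u^\ell)$, where $\Pi$ is meromorphic, $\Pi'(0)\ne0$, and $R_1(\Pi(y))=\Pi(\mu^\ell y)$. The germ $\Pi^{-1}\circ R_2\circ\Pi$ commutes with $y\mapsto\mu^\ell y$. Comparing Taylor coefficients shows that it is linear. By Lemma 2(ii), $\Pi^{-1}(\varphi(t))=Ct^\gamma$ for small $t>0$. Thus $w_1^\gamma=\mu^\ell$, so $w_1>1$, and the equation $\varphi(w_1t)=R_1(\varphi(t))$ extends the formula to the whole half-line:

$$\varphi(t)=M(h(z_0+ct^\beta)),\qquad t>0,\quad \beta=\gamma/\ell .$$

Suppose that the ray $\{cx:x>0\}$ meets $\Lambda$. Then the number of solutions of $\varphi(t)=1$ in $(0,T)$ grows like $T^\beta$. These solutions are the positive elements of a discrete subgroup of $\mathbb R$, so $\beta=1$. Each solution is a period of $\varphi$, and (II) follows.

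Suppose that the ray misses $\Lambda$. Then $h$ is not elliptic, for otherwise the ray would be dense modulo $\Lambda$ and $\varphi$ would be unbounded. So $h$ is $\exp$ or $\cosh$, and $\operatorname{Re}c\ne0$. By changing $M$ or the signs of $z_0$ and $c$, we arrange that $\operatorname{Re}c>0$, and that $z_0=0$ when $h=\exp$. Here and in Case 1, (F1) gives $M(\infty)=0$, which is (6). ∎

**Lemma 4.** *Suppose that $X$ satisfies Cramér's condition and $m(s)=M(h(z_0+cs^\beta))$ for small $s>0$, where $h$ is standard, $\beta>0$ and $z_0\in\mathbb Q\Lambda$. Then $N^{1/\beta}$ is admissible for every positive integer $N$ with $(N-1)z_0\in\Lambda$. Two of these weights are independent.*

**Proof.** For $w=N^{1/\beta}$ we have $h(z_0+c(ws)^\beta)=h(N(z_0+cs^\beta))$. So $m(ws)$ is a rational function of $m(s)$, and this relation continues analytically to the imaginary axis. If $N_0z_0\in\Lambda$ with $N_0\geq1$, we may take the coprime integers $N=N_0+1$ and $N=2N_0+1$. ∎

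**Lemma 5.** *There is $b_*\in(0,\infty)$ such that, for $b>0$, the function $\varphi_b(t)=1/(1+b\sinh t^2)$ is a characteristic function if and only if $b\ge b_*$.*

**Proof.** Let $B$ be the set of such $b$. It is closed in $(0,\infty)$ by Lévy's continuity theorem. Geometric compounding with success probability $p$ turns $\varphi_b$ into $\varphi_{b/p}$. So it suffices to show that $B$ excludes small $b$ and contains large $b$. Write $1/b=\sinh\delta$.

The real poles of $\varphi_b(-is)$ are $\pm\sqrt\delta$. There is also a pole at $\sqrt{-\delta+i\pi}$, whose real part tends to $0$ as $\delta\to\infty$. By (F2), small $b$ are excluded.

Now let $\delta\le1/4$. We have

$$\frac{\varphi_b(t)}{\tanh\delta}=\frac1{e^{t^2+\delta}-1}+\frac1{e^{t^2-\delta}+1}.$$

In the strip $|\operatorname{Im}t|\le1$, the second term is analytic and is $O(e^{-(\operatorname{Re}t)^2})$, uniformly in $\delta$. Its inverse Fourier transform is therefore bounded in modulus by $Ce^{-|x|}$, with an absolute constant $C$. The inverse Fourier transform of the first term is

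$$\sum_{k\ge1}\frac{e^{-k\delta-x^2/(4k)}}{\sqrt{4\pi k}}\ \ge\ \frac{e^{-3-|x|}}{\sqrt{8\pi\delta}}.$$

For this bound, keep only the terms with $K\le k<2K$, where $K=\lceil |x|+1/\delta\rceil$. The sum of the two transforms is thus positive for small $\delta$. ∎

For $L>0$, call $2L\mathbb Z+2\pi i\mathbb Z$ the *rectangular* lattice and $(L+i\pi)\mathbb Z+(L-i\pi)\mathbb Z$ the *rhombic* lattice. We attach the following data to the rows of Theorem 1. The lattice is square in row 3 and hexagonal in rows 4 and 5.

| Row | $\Lambda$ | $r$ | $L$ | $\theta$ |
|---|---|---|---|---|
| 1 | rectangular | 2 | $d$ | $a$ |
| 2 | rhombic | 2 | $2d$ | $d+a$ |
| 3 | rectangular | 4 | $d$ | $a$ |
| 4, 5 | rhombic | 6 | $3d$ | $2d+a$ |

**Lemma 6.** *Fix a row and let $0\le a<d$, allowing $a<a_*$ in row 5.*

*(i) We have $q_1>0$. All $q_k$ are non-negative, except in row 5 with $a<a_*$, where $q_2<0$.*

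*(ii) If $f(s)=M(\wp^{r/2}(s-L))$ has a pole at $L-\theta$, then for some constants $C_0$ and $C\ne0$,*
$$f(s)=C_0+C\sum_{k\ne0}q_{|k|}e^{ks},\qquad |\operatorname{Re}s|<d-a .$$

**Proof.** (i) Rows 1–3 are immediate. In (3), put $x=ka$. The sign of $q_k$ is that of

$$U_{\nu k-1}(x)-(-1)^ke^{-kd}U_{-\nu k-1}(-x),$$

and $|U_j(-x)|\le U_j(x)$. If $3$ divides $\nu k$, the two indices agree modulo $3$, so $q_k\ge0$. This settles row 4, where all $q_k$ are positive, and the multiples of $3$ in row 5.

In row 5 we have $d\approx0.605$. The estimate $|3U_j(x)-e^x|\le2e^{-x/2}$ gives $U_l(x)\le6U_j(x)$ for all $l,j$ when $x\ge0.7$. Since $e^{4d}>6$, we get $q_k>0$ whenever $k\ge4$ and $x\ge0.7$.

If $k\equiv1\pmod 3$ and $x<0.7$, then $|U_1(-x)|\le x<U_0(x)$, so again $q_k>0$. This includes $k=1$.

The sign of $q_2$ is that of $U_1(2a)-e^{-2d}U_0(-2a)$. On $[0,d]$ its derivative $2U_0(2a)+2e^{-2d}U_2(-2a)$ is positive. The function is negative at $a=0.14$ and positive at $a=0.15$. Hence $q_2\ge0$ exactly when $a\ge a_*$. In that case $x>0.7$ for all $k\ge5$, which covers the remaining indices.

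(ii) The function $f$ is even and $2\pi i$-periodic. Its poles are the points $L+\zeta\theta+\lambda$, with $\zeta^r=1$ and $\lambda\in\Lambda$, and none lies in the stated strip. So $f(s)=\sum_k f_{|k|}e^{ks}$ there.

Assume first that the poles are simple. By rotational symmetry, the residue at $L+\zeta\theta$ is $\zeta\rho$ for some $\rho\neq0$. For $k\ge1$, we integrate $f(s)e^{-ks}$ over a vertical period and shift the path by a period of $f$.

For the rectangular lattice, the shift by $2L$ gives

$$(1-e^{-2kL})f_k=\rho e^{-kL}\sum_{\zeta^r=1}\zeta e^{k\zeta\theta}.$$

This yields rows 1 and 3.

For the rhombic lattice, shift by $L+i\pi$. The poles crossed are $L-\zeta\theta$ and $i\pi+\zeta\theta$ with $\operatorname{Re}\zeta>0$, so

$$(1-(-1)^ke^{-kL})f_k=\rho\sum_{\zeta^r=1,\ \operatorname{Re}\zeta>0}\zeta\left[e^{-k(L-\zeta\theta)}-(-1)^ke^{-k\zeta\theta}\right].\tag{7}$$

For $r=2$ this is row 2. For $r=6$, the sum runs over $\zeta=1,-e^{2\pi i/3},-e^{-2\pi i/3}$. Since $\sqrt3\,d=\nu\pi/3$ with $\nu$ odd, the sum in (7) equals

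$$e^{-kd}\sum_{\omega^3=1}\omega^{1-\nu k}e^{\omega ka}-(-1)^ke^{-2kd}\sum_{\omega^3=1}\omega^{1+\nu k}e^{-\omega ka}.$$

Now $\sum_{\omega^3=1}\omega^{-j}e^{\omega x}=3U_j(x)$ gives (3).

Multiple poles occur for only finitely many $a$. The function $f$ is determined by $a$ up to an affine map, and locally it can be chosen to depend continuously on $a$, uniformly on the imaginary axis. With our convention at $a=0$, the ratios $q_k/q_1$ are continuous in $a$. So $f_k=f_1q_k/q_1$ for every $a$. Finally, $f_1\ne0$ because $f$ is not constant. ∎

## 3 Proofs of the theorems

**Proof of Theorem 1.** Suppose that $X$ has two independent admissible weights. We go through the cases of Lemma 3, rescaling $X$ when convenient, and then prove the converse.

*Step 1: case (I).* Let $\ell$ be the local degree of $h$ at $z_0$. Thus $\ell=2$ if $h=\cosh$ and $z_0\in i\pi\mathbb Z$, and $\ell=1$ otherwise. We have $1-\varphi(t)\sim Ct^{\ell\beta}$ as $t\downarrow0$. Since $0<\mathsf E[X^2]<\infty$, it follows that $\ell\beta\in\{1,2\}$. The right-hand side of (6) is then entire in $t$, and (6) holds on the whole real line. If $\beta=2$, then $\varphi$ is even and hence real.

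For $h(z)=z$, we get $1/\varphi(t)=1-it\,\mathsf E[X]$ or $1/\varphi(t)=1+t^2\mathsf E[X^2]/2$. These are the laws in (a).

For $h=\exp$, the value $\beta=1$ is impossible: $1/\varphi$ would be unbounded at $+\infty$ and bounded at $-\infty$. So $\beta=2$. The Taylor coefficients show that $bc>0$ and that $bc^2$ is real, so $b,c>0$. After rescaling,
$$1/m(s)=1-b+be^{-s^2/2}.$$
If $b<1$, this function has zeros but no real zeros, contrary to (F2). If $b\ge1$, we obtain $\sqrt G\,Z$ with success probability $1/b$.

For $h=\cosh$ and $\beta=1/2$, we can write $1/m(s)=1-b\sin^2(\pi\sqrt{cs})$ with new non-zero constants $b,c$. The numbers $bc$ and $bc^2$ are real, so $b$ and $c$ are real, and we rescale to $c=1$. Choose a complex $u$ with $\sin^2\pi u=1/b$. The poles $(u+k)^2$ of $m$ have positive real part for large integers $k$. By (F2), $m$ has a positive pole, so $b\ge1$. Writing $b=1/\sin^2\pi a$ with $0<a\le1/2$, we get

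$$\frac1{m(s)}=\frac{\sin\pi(a-\sqrt s)\,\sin\pi(a+\sqrt s)}{\sin^2\pi a}=\prod_{k\in\mathbb Z}\left(1-\frac{s}{(k+a)^2}\right).\tag{8}$$

This is (c).

For $h=\cosh$ and $\beta=1$, we have
$$1/m(s)=1+b\,[\cos(cs+\pi\tau)-\cos\pi\tau]$$
with rational $\tau$. Since $(1/m)'''=-c^2(1/m)'$, the number $c^2$ is real. Hence $c>0$ and $b$ is real. Rescale to $c=\pi$, and shift $\tau$ by an integer so that $b>0$ and $|\tau|\le1$. By (F2), $1/m$ has a real zero. Hence $1/b-\cos\pi\tau=\cos\pi a$ with $0\le a<1-|\tau|$. The classical integral

$$\int_{-\infty}^{\infty}e^{ux}\,\frac{\sinh ax}{\sinh x}\,dx=\frac{\pi\sin\pi a}{\cos\pi u+\cos\pi a},\qquad |u|<1-a,\tag{9}$$

with $u=s+\tau$, identifies the law as (d). For $a=0$, divide (9) by $a$ and pass to the limit.

For $h=\cosh$ and $\beta=2$, write $z_0=i\tau$. Then $\sin\tau\ne0$, because $\ell=1$. The coefficients of $t^2,t^4,t^6$ in (6) show that
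$$ibc\sin\tau,\qquad bc^2\cos\tau,\qquad ibc^3\sin\tau$$
are real, and that the first is positive. Therefore $c>0$, $b$ is purely imaginary, and $\cos\tau=0$. Lemma 5 now gives (e).

*Step 2: case (II) with $h=\exp$ or $\cosh$.* Here $c$ is purely imaginary, and we rescale to $c=i$. Then $X$ is integer-valued; put $p_k=\mathsf P(X=k)$.

If $\varphi(t)=M(e^{it})$, the pole of $M$ is off the unit circle. After a possible change of sign of $X$, it is $1/q$ with $|q|<1$. Then $X\ge1$ and $p_k$ is proportional to $q^{k-1}$. So $q\geq0$, and we obtain $G$.

If $\varphi(t)=M(\cos(t+\tau))$ with real $\tau$, then $\varphi(-2\tau-t)=\varphi(t)$. Hence $p_{-k}=e^{-2ik\tau}p_k$, and taking moduli gives $p_{-k}=p_k$. Thus $\varphi'(0)=0$, so $\sin\tau=0$, and $\varphi$ is a real Möbius function of $\cos t$. The pole of this Möbius function is $(q+q^{-1})/2$ with $-1<q<1$, where $q=0$ corresponds to $\infty$. By the Poisson kernel expansion, $p_k$ is proportional to $q^{|k|-1}$ for $k\ne0$. So $q\ge0$, and we obtain $\varepsilon G$.

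*Step 3: case (II) with elliptic $h$.* Now let $\Lambda$ and $\Gamma$ denote the period lattice and the affine symmetry group of $m$ itself. Both are invariant under complex conjugation, because $m$ is real on the real axis. Rescale so that $\Lambda\cap i\mathbb R=2\pi i\mathbb Z$, and write $\Lambda\cap\mathbb R=2L\mathbb Z$. Then $X$ is integer-valued, and $\Lambda$ is rectangular or rhombic.

By (F2), $m$ has real poles on both sides of $0$. Between the nearest two we have $m''>0$, and $m$ has a minimum at some point $-\tau$. The local degree there is exactly two. Hence $r$ is even, and

$$f(s):=m(s-\tau)=\sum_k\mathsf P(X=k)\,e^{-\tau k}e^{ks}$$

is an even function. The condition on $z_0$ in (II) says that the rotation centres of $\Gamma$ lie in $\mathbb Q\Lambda$. So $\tau/L$ is rational.

Let $L-\theta$ be the least positive pole of $f$. Evenness and periodicity give $0\le\theta<L$. Moreover, $|\tau|<L-\theta$, and

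$$f\ \text{has no pole with}\ |\operatorname{Re}s|<L-\theta.\tag{10}$$

We claim that $f$ is invariant under the rotation of order $r$ about $L$. For $r=2$ this follows from evenness and periodicity.

For $r=4$ we have $L=\pi$, and $f$ is invariant under some map $s\mapsto is+\gamma$. Squaring this map shows that $(1+i)\gamma\in\Lambda$. Also $\gamma\notin\Lambda$, since the local degree of $f$ at $0$ is two. In the rhombic case this forces $\gamma\equiv i\pi \pmod\Lambda$. The map then sends the real pole to the imaginary axis, contrary to (10). So $\Lambda$ is rectangular and $\gamma\equiv\pi-i\pi$, which gives the quarter turn about $\pi$.

For $r=6$ the lattice is rhombic, with $L=\pi\sqrt3$ or $L=\pi/\sqrt3$. The centres of order six form a single class modulo $\Lambda$. This class lies in $\frac12\Lambda$, is non-zero, and is invariant under conjugation. Conjugation interchanges the classes of $(L+i\pi)/2$ and $(L-i\pi)/2$, so the class is that of $L$. The claim follows.

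Consequently $f(s)=M(\wp^{r/2}(s-L))$. In the rhombic case, $f$ has a pole at $i\pi+\theta$ if $r=2$, and at $i\pi+e^{i\pi/3}\theta$ if $r=6$. By (10), $\theta\ge L/2$ and $\theta\ge2L/3$, respectively. So in every case $(\Lambda,r,L,\theta)$ is as in Lemma 6, with $0\le a<d$ and $L-\theta=d-a$. That lemma gives (f), including the restriction $a\ge a_*$ in row 5.

*Step 4: the converse.* By Lemmas 5 and 6, all the listed laws exist, and they satisfy Cramér's condition. In (a), $m$ is a Möbius function of $s$ or of $s^2$, so every weight is admissible. In the remaining cases, $m(s)$ is a Möbius function of:

- $e^s$, $\cosh s$ or $e^{s^2/2}$ in (b);
- $\cos2\pi\sqrt s$ in (c), by (8);
- $\cos\pi(s+\tau)$ in (d), by (9);
- $\cosh(s^2+i\pi/2)$ in (e);
- $\wp^{r/2}(s+\tau-L)$ in (f), by Lemma 6(ii).

Lemma 4 applies in each case. ∎

**Proof of Theorem 2.** Suppose that $X$ has two independent admissible weights. We first verify Cramér's condition. In case (II) of Lemma 3, it follows from (F2).

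In case (I), the relation $1-\varphi(t)\sim-it\,\mathsf E[X]$ gives $\ell\beta=1$, with $\ell$ as in Step 1. So the right-hand side of (6) is an entire function $g(t)$. The function $g\varphi-1$ is analytic in the upper half-plane, continuous up to the real axis, and zero on $(0,\infty)$. By the reflection principle it vanishes identically. Thus $\varphi$ is analytic at $0$.

Theorem 1 now applies, and only $\xi$, $G$ and $H_a$ in its list are concentrated on a half-line. Step 4 and Lemma 4 show that the stated weights are admissible.

No other weights are admissible. For $G$, Lemma 1 forces $m(ws)$ to have the period $2\pi i$, so $w$ is an integer. For $H_a$, it forces $u\mapsto m(wu^2)$ to have the period $1$, so $\sqrt w$ is an integer. ∎

**Proof of Theorem 3.** If $\varphi$ has the stated form, then $1/\varphi(wt)-1=w^\beta(1/\varphi(t)-1)$ for all real $t$. Equivalently,
$$\varphi(t)\varphi(wt)=v\varphi(wt)-(v-1)\varphi(t),\qquad v=\frac{w^\beta}{w^\beta-1}.$$
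Iteration, as in [13, Lemma 1], gives the identity in (1) with this $v$.

Conversely, assume (4). Since $X$ has no atoms, case (I) of Lemma 3 holds. We must exclude $h=\exp$ and $h=\cosh$. Put
$$A(y)=1+b(y-h(z_0))=b(y-y_0).$$
For $w\in\{w_1,w_2\}$, let $N=w^\beta$ and $F(y)=A^{-1}\big(1/R_w(1/A(y))\big)$. By (6) and analytic continuation,

$$F(h(z))=h(z_0+N(z-z_0)).$$

Periodicity shows that $N$ is an integer. The two weights give different values $N\ge2$. If $h=\exp$, then $F(y)=y^N$. If $h=\cosh$, evenness gives $(N-1)z_0\in i\pi\mathbb Z$ and $F=\pm T_N$, where $T_N$ is the Chebyshev polynomial.

By (4), $R_w(z)=P(z)/(z^n-\alpha)$, with $\deg P\le n$ and a constant $\alpha$. The poles of $R_w$ are the points $1/A(y)$ with $F(y)=y_0$. They are non-zero, so they are simple and have equal moduli. Thus

$$F(y)=y_0\ \text{ has } N \text{ distinct roots on a circle centred at } y_0.\tag{11}$$

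Let $h=\exp$, and choose the weight with $N\ge3$. The roots lie on a circle centred at $0$, so $y_0=0$. But then they are not distinct.

Let $h=\cosh$. The roots lie on an ellipse with foci $\pm1$, or on $[-1,1]$, so (11) gives $N\le4$. If $N=4$, the roots are symmetric about $0$. Then $y_0=0$ and all four roots are real, contrary to (11).

Hence the two values of $N$ are $2$ and $3$. The value $2$ gives $z_0\in i\pi\mathbb Z$, and we may take $z_0=0$. The polynomial $A\circ T_2\circ A^{-1}$ is real by Lemma 1, and its leading coefficient is $2/b$. So $y_0=1-1/b$ is real.

Now consider $T_3(y)=y_0$. If $|y_0|\le1$, all three roots are real. If $|y_0|>1$, the real root is an endpoint of the major axis of the ellipse and lies between $0$ and $y_0$. It is then strictly closer to $y_0$ than the other two roots. Both alternatives contradict (11).

So $h(z)=z$, as required. If $0<\mathsf E[X]<\infty$, then $\beta=1$ and $b=-i\,\mathsf E[X]$, so $X$ is exponential. ∎

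## 4 Concluding remarks

Identity (2) shows that one weight does not suffice in Theorem 3. Independence of the weights cannot be dropped from Theorem 2. To see this, let $X$ be the martingale limit of the Galton–Watson process with offspring generating function $(z+z^2)/2$. Then $\varphi(3t/2)=(\varphi(t)+\varphi^2(t))/2$, so every weight $(3/2)^k$, $k\ge1$, is admissible. This law is not on the list, because $3/2$ is not an integer and $R_{3/2}$ has degree two.

Condition (A) is needed in Lemma 3. The characteristic function $\varphi(t)=\max(1-|t|,0)$ has neither of the forms in that lemma. Yet it satisfies
$$\mathcal L(X_1+wX_2)=(1-w)\mathcal L(S_1)+w\mathcal L(S_2)\qquad\text{for every } w\in(0,1).$$

The relations satisfied by the five elliptic families cannot come from random summation. A probability generating function maps the unit disc into itself. For these families and $w\ne1$, however, $R_w$ is a Lattès map, whose Julia set is the whole sphere [7].

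Two points remain open. We have not computed $b_*$. Also, Lemma 3 gives the form of $\varphi$ without moment assumptions, but we have not determined which parameters in (6) give heavy-tailed distributions.

## References

[1] B. C. Arnold and J. A. Villaseñor, Exponential characterizations motivated by the structure of order statistics in samples of size two. *Statist. Probab. Lett.* 83 (2013), 596–601.

[2] J. Bunge, Composition semigroups and random stability. *Ann. Probab.* 24 (1996), 1476–1489.

[3] A. Eremenko, On some functional equations connected with iteration of rational functions. *Leningrad Math. J.* 1 (1990), 905–919.

[4] L. B. Klebanov, A. V. Kakosyan, S. T. Rachev and G. Temnov, On a class of distributions stable under random summation. *J. Appl. Probab.* 49 (2012), 303–318; arXiv:1008.3150.

[5] L. B. Klebanov, G. M. Maniya and I. A. Melamed, A problem of Zolotarev and analogs of infinitely divisible and stable distributions in a scheme for summing a random number of random variables. *Theory Probab. Appl.* 29 (1984), 791–794.

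[6] E. Lukacs, *Characteristic Functions*, 2nd ed. Griffin, London, 1970.

[7] J. Milnor, On Lattès maps. In *Dynamics on the Riemann Sphere*, European Mathematical Society, 2006, 9–43; arXiv:math/0402147.

[8] J. Pitman and M. Yor, Infinitely divisible laws associated with hyperbolic functions. *Canad. J. Math.* 55 (2003), 292–330.

[9] R. Rastegar and A. Roitershtein, On a characterization of exponential and double exponential distributions. *REVSTAT* 23 (2025), 47–52.

[10] J. F. Ritt, Permutable rational functions. *Trans. Amer. Math. Soc.* 25 (1923), 399–448.

[11] A. Sarantsev, Random stability of random variables. arXiv:2603.28093 (2026).

[12] G. P. Yanev, Exponential and hypoexponential distributions: some characterizations. *Mathematics* 8 (2020), 2207.

[13] G. P. Yanev, On characterization of the exponential distribution via hypoexponential distributions. arXiv:2204.00867 (2022).
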